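# A Phase Transition in the Convergence Rate of the IGO-Flow of Isotropic Gaussian Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a convex quadratic fitness function $x^TQx$, the information geometric optimization (IGO) flow of isotropic Gaussians drives the mean $\mu$ and the step size $\sigma$ to zero. We ask whether the mean keeps up with the step size. We prove that $\mu/\sigma$ always converges, and that its limit undergoes a phase transition. In high dimension the transition occurs where the average eigenvalue of $Q$ is twice the smallest one. Below this threshold the distribution centers on the optimum, and for bounded condition number the convergence rate is of order $1/\sqrt d$. Above it the mean trails behind, and the rate drops to order $1/d$. We determine the rate up to constants in every dimension, and with exact constants in high dimension, including the critical window. The rates carry over to natural evolution strategies with finite populations and small learning rates.

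## 1 Introduction

The IGO flow [15] is a continuous time model of evolution strategies (ESs). Glasmachers [12] and Akimoto, Auger, and Hansen [1] proved that its isotropic Gaussian version converges on convex quadratic functions. The only requirement is that on linear functions the step size grows at some rate $L>0$. The proof in [12] divides the parameter space into regimes according to the normalized distance $n=\|\mu\|/\sigma$ to the optimum. It does not need to know where $n$ ends up.

The present work asks for this limit, which turns out to govern the speed of the flow. Let $\lambda_1$ be the smallest eigenvalue of $Q$, and let $\kappa=\operatorname{Tr}Q/(d\lambda_1)$. In high dimension, with no dominant eigenvalue, there are two phases. For $\kappa<2$ the normalized distance tends to zero, and the mean converges strictly faster than the step size. For $\kappa>2$ it tends to a value of order $d(\kappa-2)$, and both converge at the rate $2L/(\kappa-2)$. Thus the constant $L$, whose sign is all that [12] uses, sets the speed of convergence. In every dimension the rate is of order

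$$\frac{\lambda_1}{\|Q\|_F+(\operatorname{Tr}Q-2d\lambda_1)_+}\ .$$

For truncation selection this holds for every $Q$. For general weights the upper bound needs a mild condition on the spectrum.

Earlier rigorous results for non-elitist strategies mainly concern the existence and the sign of a rate. Linear convergence of the flow is stated without proof in [12], and [3] derives geometric convergence of algorithms from their mean flows. Toure, Auger, and Hansen [17] express the rate of step-size adaptive ESs through an invariant measure that is not explicit. Gissler [11] proves that such a rate is positive on quadratics, for a related step size rule. For the elitist (1+1)-ES, Morinaga et al. [14] prove a rate of order at least $\lambda_1/\operatorname{Tr}Q$. This quotient and the alignment of the mean with the flattest axis also appear in approximate models [4,7] and in quality gain analysis [2]. Beyer [6] obtains rates for the flow with full covariance matrix from a normal approximation. To our knowledge, neither the transition nor matching bounds for the isotropic flow have been reported.

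## 2 The Normalized IGO Flow

By the invariance properties of the flow we may assume $f(x)=x^TQx=\sum_i\lambda_ix_i^2$ with $0<\lambda_1\le\dots\le\lambda_d$. Let $\Pi$ be the orthogonal projection onto the eigenspace of $\lambda_1$.

Put $z=\mu/\sigma$, and let $\xi$ be a standard normal vector. The sample $\mu+\sigma\xi$ has fitness $\sigma^2F_z$, where $F_z=f(z+\xi)$. Let $H_z$ be the distribution function of $F_z$, and let $y_q=y_q(z)$ be its $q$-quantile. A non-increasing function $w:[0,1]\to\mathbb R$ gives the sample the weight $W_z=w(H_z(F_z))$. The flow is

$$\dot\mu=\sigma\, m(z),\quad \dot\sigma=\sigma\, s(z),\qquad m(z)=\mathbb E[W_z\xi],\quad s(z)=\frac{\mathbb E[W_z(\|\xi\|^2-d)]}{\tau d}\ . \tag{1}$$

The Fisher metric yields $\tau=2$, see [1], while equation (2) of [12] corresponds to $\tau=4$. We allow any fixed $\tau>0$, so that $\tau/2$ is the ratio of the learning rates for mean and step size. The normalized state follows the autonomous equation

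$$\dot z=u(z):=m(z)-s(z)\,z\ .$$

Adding a constant to $w$ does not change (1). As in Lemma 1 of [12], we may therefore write

$$W_z=\int \mathbf 1\{F_z\le y_q\}\,dg(q)\quad\text{almost surely,}$$

with the finite non-negative measure $g=-dw$ on $(0,1)$. Truncation selection corresponds to a point mass. With $\varphi$ and $\Phi$ denoting the standard normal density and distribution function, define

$$c=\int\varphi(\Phi^{-1}(q))\,dg(q),\qquad \ell=\int\varphi'(\Phi^{-1}(q))\,dg(q)=\mathbb E[w(\Phi(\xi_1))(\xi_1^2-1)]\ .$$

On a linear function the mean moves at speed $c\sigma$, and the step size grows at the rate $L=\ell/(\tau d)$.

**Assumption.** As in [12], we assume $L>0$ throughout. In particular $g\neq0$ and $c>0$.

The spectrum will enter through

$$N=\|Q\|_F=\Big(\sum_i\lambda_i^2\Big)^{1/2},\qquad \Delta=\operatorname{Tr}Q-\tau d\lambda_1=d\lambda_1(\kappa-\tau),\qquad B=N^2-2\tau d\lambda_1^2\ .$$

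Since $d\lambda_1^2\le N^2$, we have $1-2\tau\le B/N^2\le1$.

## 3 Analysis of the Normalized Flow

The analysis rests on an exact formula for the vector field. Let $\eta$ be a $\chi^2_2$ variable, so that $\mathbb E\eta=2$ and $\mathbb E\eta^2=8$. For bounded continuous $H$ put $T_\lambda H(y)=\mathbb E H(y-\lambda\eta)$, and define

$$a(\lambda,z)=\int\big[(I-T_\lambda)H_z\big](y_q)\,dg(q),\qquad b(\lambda,z)=\int\big[(I-T_\lambda)^2H_z\big](y_q)\,dg(q)\ .$$

**Lemma 1.** *For every $i$,*

$$\mathbb E[W_z\xi_i]=-a(\lambda_i,z)\,z_i,\qquad \mathbb E[W_z(\xi_i^2-1)]=-a(\lambda_i,z)+b(\lambda_i,z)\,z_i^2\ .$$

*The function $a$ is bounded, positive, continuous in $z$, and strictly increasing in $\lambda>0$.*

*Proof.* We use the classical fact that $(z_i+\xi_i)^2$ is distributed as $\xi_i^2$ plus a Poisson number, with mean $z_i^2/2$, of independent copies of $\eta$. Hence

$$H_z=\exp\big(-\tfrac12z_i^2(I-T_{\lambda_i})\big)H_{z-z_ie_i}\ .$$

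At fixed $y$ this gives

$$\partial_{z_i}H_z=-z_i(I-T_{\lambda_i})H_z,\qquad \partial_{z_i}^2H_z=-(I-T_{\lambda_i})H_z+z_i^2(I-T_{\lambda_i})^2H_z\ .$$

Differentiating the Gaussian density instead shows that these derivatives equal $\mathbb E[\mathbf 1\{F_z\le y\}\xi_i]$ and $\mathbb E[\mathbf 1\{F_z\le y\}(\xi_i^2-1)]$. Now set $y=y_q$ and integrate against $g$. The properties of $a$ follow because $H_z(y)$ is jointly continuous and strictly increasing in $y\ge0$, and $y_q>0$. ∎

Thus each coordinate of the mean contracts at its own rate $a(\lambda_i,z)$, and flatter directions are always slower.

### 3.1 The Limit of the Normalized Distance

**Lemma 2.** *(i) The functions $m$ and $s$ are bounded and locally Lipschitz.*

*(ii) For fixed $d$, we have $s(z)\to L$ along every sequence of pairs $(Q,z)$ with $N/\|Qz\|\to0$.*

*Proof.* (i) Boundedness is clear. Let $\|x\|_Q=\sqrt{f(x)}$ and $\varepsilon=\|z-z'\|_Q$. The variables $\sqrt{F_z}$ and $\sqrt{F_{z'}}$ differ by at most $\varepsilon$, and so do their quantiles. Hence the events $\{F_z\le y_q(z)\}$ and $\{F_{z'}\le y_q(z')\}$ differ only where $|\sqrt{F_z}-\sqrt{y_q(z)}|\le2\varepsilon$. Weight the Gaussian measure by $1+\|\xi\|^2$. Polar coordinates show that its image under $\xi\mapsto\|z+\xi\|_Q$ has a density that is bounded uniformly for $z$ in a compact set. So the weighted measure of the difference is $O(\varepsilon)$, uniformly in $q$.

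(ii) Pass to a subsequence with $Qz/\|Qz\|\to v$. Then $(F_z-f(z))/(2\|Qz\|)\to\langle v,\xi\rangle$ for every $\xi$, and therefore $H_z(F_z)\to\Phi(\langle v,\xi\rangle)$. Since $w$ is bounded and has at most countably many jumps, dominated convergence gives the claim. ∎

For fixed $Q$, Lemmas 1 and 2 imply that for some constant $C_Q$,

$$\langle z,u(z)\rangle\le -s(z)\|z\|^2\le C_Q-\tfrac L2\|z\|^2 . \tag{2}$$

For $n\ge0$ let $\alpha(n)=a(\lambda_1,ne_1)$ and $\beta(n)=-s(ne_1)$. These are the contraction rates of mean and step size on the flattest axis. By symmetry, $e_1$ may be replaced by any unit vector in the range of $\Pi$. With $a_i=a(\lambda_i,ne_1)$ and $b_1=b(\lambda_1,ne_1)$, Lemma 1 gives

$$\Psi(n):=\tau d\,\big(\beta(n)-\alpha(n)\big)=\sum_{i=1}^da_i-\tau d\,a_1-n^2b_1\ . \tag{3}$$

We call $n$ a *rest value* if either $n>0$ and $\Psi(n)=0$, or $n=0$ and $\Psi(0)\le0$. The rest values form a compact set. Since $\beta(0)=\sum_ia_i/(\tau d)$ and $a_i\ge a_1$, each of them satisfies

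$$\beta(n)=\alpha(n)\ \text{ if } n>0,\qquad \alpha(0)/\tau\le\beta(0)\le\alpha(0)\ \text{ if }n=0\ . \tag{4}$$

**Theorem 1.** *Along every trajectory, $z(t)$ converges to a zero of $u$. Suppose $\Pi\mu(0)\ne0$, and let $v=\Pi\mu(0)/\|\Pi\mu(0)\|$. Then there is a rest value $n$ such that*

$$\frac{\mu}{\|\mu\|}\to v,\qquad \frac{\|\mu\|}{\sigma}\to n,\qquad \frac{d}{dt}\log\|\mu\|\to-\alpha(n),\qquad \frac d{dt}\log\sigma\to-\beta(n)\ .$$

*Proof.* By (2), $z(t)$ stays in a compact set. If $\mu(0)=0$, then $z\equiv0$. Otherwise let $\lambda_*$ be the smallest eigenvalue whose eigenspace is not orthogonal to $\mu(0)$, and let $v$ be the normalized projection of $\mu(0)$ onto this eigenspace. Lemma 1 gives

$$\mu_i(t)=\mu_i(0)\exp\Big(-\int_0^ta(\lambda_i,z(t'))\,dt'\Big).$$

For $\lambda_i>\lambda_*$ the difference $a(\lambda_i,z)-a(\lambda_*,z)$ has a positive minimum on the compact set. Hence $z(t)=x(t)(v+O(e^{-\varepsilon t}))$ for some $\varepsilon>0$, where $x=\langle z,v\rangle$ is positive and bounded. Lemma 2(i) yields

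$$\dot x=\langle u(xv),v\rangle+O(e^{-\varepsilon t})\ .$$

Suppose $\liminf x<\limsup x$. Every level $x_0$ strictly between these values is crossed in both directions at arbitrarily late times. This forces $\langle u(x_0v),v\rangle=0$. Then $x$ traverses a fixed interval infinitely often at speed $O(e^{-\varepsilon t})$, which is impossible. So $x$ has a limit $n$. The point $nv$ is a zero of $u$, being the limit of a trajectory.

If $\Pi\mu(0)\neq0$, then $\lambda_*=\lambda_1$ and $\frac d{dt}\log x\to\Psi(n)/(\tau d)$. This limit is non-positive since $x$ is bounded, and it vanishes if $n>0$. So $n$ is a rest value. The two rates follow by continuity. ∎

### 3.2 The Rate in Every Dimension

It remains to locate the rest values. In this subsection and the next, $z=ne_1$, and $C$ denotes positive constants that depend only on $w$ and $\tau$. We drop the index $z$, and write $h=H'$ and

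$$S^2=\operatorname{Var}F=2N^2+4\lambda_1^2n^2,\qquad \rho=\int h(y_q)\,dg(q)\ .$$

The first estimate uses the usual Fourier approach to weighted $\chi^2$ densities, see e.g. [8].

**Lemma 3.** *(i) Let $k\in\{0,1,2\}$ and $d\ge r:=2k+3$. If $S\ge2N$ or $\lambda_d^2\le N^2/r$, then $|\mathbb Ee^{itF}|\le C(1+S|t|)^{-r/2}$ and $|h^{(k)}|\le C/S^{k+1}$.*

*(ii) Let $d\ge5$ and $N_0^2=\sum_j\min(\lambda_j,\lambda_{d-4})^2$. Then $|h'|\le C/N_0^2$.*

*Proof.* We have

$$|\mathbb Ee^{itF}|=\exp\Big(-\frac{2\lambda_1^2n^2t^2}{1+4\lambda_1^2t^2}\Big)\prod_j(1+4\lambda_j^2t^2)^{-1/4}.$$

If $S\ge2N$, then $4\lambda_1^2n^2\ge S^2/2$. With $x=1+4\lambda_1^2t^2$, the expression is at most $x^{-r/4}e^{-S^2t^2/(4x)}\le C(S|t|)^{-r/2}$. It is also at most one.

If $S<2N$ and $\lambda_d^2\le N^2/r$, then concavity gives

$$\log(1+4\lambda_j^2t^2)\ge\frac{r\lambda_j^2}{N^2}\log\Big(1+\frac{4N^2t^2}r\Big).$$

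So the product is at most $(1+4N^2t^2/r)^{-r/4}$. In both cases Fourier inversion gives the bound on $h^{(k)}$.

For (ii), replace $\lambda_j$ by $\min(\lambda_j,\lambda_{d-4})$ in the product, which can only increase it. The five largest values are now equal, so the last estimate applies with $r=5$ and $N_0$ in place of $N$. ∎

Upper bounds on the rate will use the condition

$$\int\frac{dg(q)}q<\infty\qquad\text{or}\qquad\lambda_d^2\le N^2/3\ . \tag{A}$$

The first alternative holds whenever $w$ is constant near zero, in particular for truncation selection.

**Lemma 4.** *We have $\rho\ge1/(CS)$ and $\alpha(n)\ge\lambda_1/(CS)$. Under (A) we also have $\alpha(n)\le C\lambda_1/S$.*

*Proof.* Marginals of log-concave functions are log-concave [16]. Since $F$ is convex in $\xi$, the function $\log H$ is concave. Put $q'=(1+q)/2$. Chebyshev's inequality gives $y_{q'}-y_q\le S(q^{-1/2}+(1-q')^{-1/2})$. Comparing slopes, we obtain for $t\ge0$

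$$H(y_q-t)\le q\,e^{-k_qt/S},\qquad k_q=\frac{\log(q'/q)}{q^{-1/2}+(1-q')^{-1/2}}>0\ .$$

Letting $t\to0$ gives $h(y_q)\ge qk_q/S$, which is the bound on $\rho$. Setting $t=\lambda_1\eta$ and using $\lambda_1\le S$ gives

$$\alpha(n)\ge\int q\,\frac{2k_q\lambda_1/S}{1+2k_q\lambda_1/S}\,dg(q)\ge\frac{\lambda_1}S\int\frac{2qk_q}{1+2k_q}\,dg(q)\ .$$

If $\lambda_d^2\le N^2/3$, then $d\ge3$, and the upper bound follows from $h\le C/S$.

For the other alternative we use the Carbery–Wright inequality [9]: a non-zero quadratic polynomial $P$ satisfies $\Pr(|P(\xi)|\le\varepsilon\|P(\xi)\|_{L^2})\le C\sqrt\varepsilon$ with an absolute constant. Applied to $F-y$, it shows that $y_q-y_{q/2}$ and $y_{q/2}-y_{q/4}$ are both at least $q^2S/C$. By concavity, the slope of $\log H$ to the right of $y_{q/2}$ is then at most $C/(q^2S)$. Hence

$$H(y_q)-H(y_q-t)\le\frac{Ct}{qS}$$

for $0\le t\le y_q-y_{q/2}$. The same bound holds for larger $t$, because the left side is at most $q$. Set $t=\lambda_1\eta$ and integrate. ∎

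**Lemma 5.** *Along every sequence $(d,Q,n)$ with $d\ge7$ and $\lambda_d/S\to0$ we have, uniformly in $i$,*

$$a_i=(2c+o(1))\frac{\lambda_i}S,\qquad b_1=(4\ell+o(1))\frac{\lambda_1^2}{S^2},$$

$$\Psi(n)=(2c+o(1))\frac\Delta S-\ell\Big(1+\frac{2B}{S^2}\Big)+o(1)\ . \tag{5}$$

*Proof.* Write

$$\frac{F-\mathbb EF}S=\frac{2\lambda_1n}S\,\xi_1+\sum_j\frac{\lambda_j}S(\xi_j^2-1)\ .$$

The summand $j=1$ tends to zero in $L^2$. The remaining terms are independent. The first is normal, and the third absolute moments of the others sum to $O(\lambda_d/S)$. So the left side tends to the standard normal law.

Eventually $S\ge2N$ or $\lambda_d^2\le N^2/7$, so Lemma 3(i) applies with $k=2$. By dominated convergence in the inversion formula, the standardized density and its derivative converge uniformly to $\varphi$ and $\varphi'$. The standardized quantiles converge to $\Phi^{-1}(q)$. With $\rho'=\int h'(y_q)\,dg(q)$ it follows that $S\rho\to c$ and $S^2\rho'\to\ell$.

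Taylor's formula and $|h''|\le C/S^3$ give

$$a_i=2\lambda_i\rho-4\lambda_i^2\rho'+O(\lambda_i^3/S^3),\qquad b_1=4\lambda_1^2\rho'+O(\lambda_1^3/S^3)\ .$$

Insert this into (3). The remainders add up to $O(\lambda_d/S)$, because $N^2$, $d\lambda_1^2$, and $n^2\lambda_1^2$ are all at most $S^2$. Using $4\lambda_1^2n^2=S^2-2N^2$, we find $\Psi(n)=2\rho\Delta-\rho'(S^2+2B)+o(1)$. ∎

**Theorem 2.** *For every $d$, every $Q$, and every rest value $n$,*

$$\alpha(n)\ge\beta(n)\ge\frac1C\cdot\frac{\lambda_1}{N+\Delta_+}\ ,\qquad\text{and under (A)}\qquad\alpha(n)\le C\cdot\frac{\lambda_1}{N+\Delta_+}\ .$$

*Proof.* By (4) and Lemma 4, it suffices to show that $S$ and $N+\Delta_+$ agree up to a constant factor.

We first prove $N+\Delta_+\le CS$. Clearly $N\le S$, and for $d\le6$ we have $\Delta\le\sqrt6N$. Let $d\ge7$. Lemma 1 allows us to rewrite (3) as

$$\Psi(n)=\sum_{i\ge2}a_i-\tau d\,a_1-\mathbb E[W(\xi_1^2-1)]\ ,$$

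where the last term is bounded by $C$. Discard the four positive terms with $i>d-4$. For the others use $|a_i-2\lambda_i\rho|\le C\lambda_i^2/N_0^2$, which follows from Lemma 3(ii). These errors add up to at most $C$, since both $\sum_{i\le d-4}\lambda_i^2$ and $d\lambda_1^2$ are at most $N_0^2$. The five eigenvalues missing from the sum total at most $\sqrt5N$. Therefore

$$0\ge\Psi(n)\ge2\rho\,(\Delta-\sqrt5N)-C\ .$$

Lemma 4 now gives $\Delta\le\sqrt5N+CS\le CS$.

Conversely, suppose $S/(N+\Delta_+)\to\infty$ along a sequence of dimensions, matrices, and rest values. Then eventually $n>0$, and so $\Psi(n)=0$. If $d\le6$ infinitely often, Lemma 2(ii) gives $\beta(n)<0$ along a subsequence, and hence $\Psi(n)<0$. Otherwise (5) gives $\limsup\Psi(n)\le-\ell$. Both cases are contradictions. ∎

### 3.3 The Phase Transition

We now consider sequences of problems with $\lambda_d/N\to0$. This forces $d\to\infty$, but it does not restrict the condition number. Define

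$$D=\frac{c\,\Delta}\ell,\qquad D_c=\sqrt2\,\Big(N-\frac{\tau d\lambda_1^2}N\Big),\qquad S_*=\begin{cases}\sqrt2\,N&\text{if }D\le D_c,\\[2pt] D+\sqrt{D^2-2B}&\text{if }D>D_c.\end{cases}$$

The function $S\mapsto S+2B/S$ is strictly increasing on $[\sqrt2N,\infty)$, with initial value $2D_c$. For $D>D_c$, it takes the value $2D$ at $S_*$. We write $\sim$ when a ratio tends to one.

**Theorem 3.** *Let $\lambda_d/N\to0$, and choose any rest value $n$ for each problem. Then*

$$2N^2+4\lambda_1^2n^2\sim S_*^2,\qquad \alpha(n)\sim\frac{2c\lambda_1}{S_*},\qquad\beta(n)\sim\min\Big(1,\frac\kappa\tau\Big)\,\alpha(n)\ .$$

*For every $\varepsilon>0$, eventually $D\le D_c-\varepsilon N$ implies $n=0$, and $D\ge D_c+\varepsilon N$ implies $n>0$.*

*Proof.* Put $x=S/N\ge\sqrt2$. Equation (5) reads

$$\frac{x\,\Psi(n)}\ell=(2+o(1))\frac DN-(1+o(1))\,x-\frac{2B}{N^2x}\ .$$

It suffices to consider subsequences on which $D/N$, $B/N^2$, and $x$ have limits $D_\infty$, $B_\infty$, and $x_\infty$, possibly infinite. We may also assume that either $n=0$ throughout or $n>0$ throughout.

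If $D_\infty=-\infty$, then eventually $\Psi(n)<0$. So $n=0$ and $S=S_*$.

If $D_\infty=+\infty$, then $\Psi(n)\le0$ forces $x\to\infty$. So $n>0$ and $\Psi(n)=0$, which gives $S\sim2D\sim S_*$.

If $D_\infty$ is finite, then so is $x_\infty$, since otherwise $n>0$ and $\Psi(n)<0$. In the limit we obtain

$$2D_\infty\le x_\infty+2B_\infty/x_\infty\ .$$

If $n=0$, then $x_\infty=\sqrt2$, and the inequality says $D_\infty\le\lim D_c/N$. If $n>0$, then equality holds, and monotonicity of the right side gives $D_\infty\ge\lim D_c/N$. In both cases $x_\infty=\lim S_*/N$.

This proves $S\sim S_*$ and the last assertion. Lemma 5 gives the formula for $\alpha$, and also $\sum_ia_i/(\tau d\,a_1)\sim\kappa/\tau$. If $n=0$, this quotient equals $\beta/\alpha$, and it is at most one. If $n>0$, then $\beta=\alpha$, and the quotient is eventually at least one by (3) and $b_1>0$. The formula for $\beta$ follows. ∎

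**Corollary 1.** *Let $\lambda_d/N\to0$ and $\varepsilon>0$.*

*(i) If $\kappa\le\tau-\varepsilon$, then eventually $n=0$ is the only rest value, and*

$$\alpha\sim\frac{\sqrt2\,c\,\lambda_1}{\|Q\|_F},\qquad\beta\sim\frac\kappa\tau\,\alpha\ .$$

*(ii) If $\kappa\ge\tau+\varepsilon$, then all rest values satisfy*

$$n\sim\frac c\ell\,(\kappa-\tau)\,d,\qquad\alpha=\beta\sim\frac{\ell}{(\kappa-\tau)\,d}=\frac{\tau L}{\kappa-\tau}\ .$$

*Proof.* From $N^2\le\lambda_d\operatorname{Tr}Q$ we get $N=o(\operatorname{Tr}Q)$. In both cases $|\Delta|\ge\frac\varepsilon{\tau+\varepsilon}\operatorname{Tr}Q$. So $D/N$ tends to $-\infty$ in (i) and to $+\infty$ in (ii), while $D_c=O(N)$. Apply Theorem 3. ∎

As an example take $\tau=2$ and the cigar function $Q=\operatorname{diag}(1,k,\dots,k)$ with fixed $k\ge1$. For $k\le2$ the mean converges at the asymptotic rate $\sqrt2c/(k\sqrt d)$. For $k>2$ the rate is $\ell/((k-2)d)$. An arbitrarily small increase of the condition number beyond two costs a factor of order $\sqrt d$.

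### 3.4 Finite Populations

Fix a population size $p$, weights $w_1\ge\dots\ge w_p$, and a learning rate $\delta\in(0,1)$. In each generation the isotropic version of xNES [13] draws $p$ standard normal vectors. It orders them as $\xi_{1:p},\dots,\xi_{p:p}$ by increasing $f(\mu_k+\sigma_k\xi)$, and sets

$$\mu_{k+1}=\mu_k+\delta\sigma_kM_k,\qquad\sigma_{k+1}=\sigma_ke^{\delta R_k},$$

$$M_k=\sum_jw_j\,\xi_{j:p},\qquad R_k=\frac1{\tau d}\sum_jw_j(\|\xi_{j:p}\|^2-d)\ .$$

The normalized state $Z_k=\mu_k/\sigma_k$ is a Markov chain with $Z_{k+1}=e^{-\delta R_k}(Z_k+\delta M_k)$. As observed in [1], the conditional means of $M_k$ and $R_k$ are $m(Z_k)$ and $s(Z_k)$ for the non-increasing weight function

$$w(q)=p\sum_jw_j\binom{p-1}{j-1}q^{j-1}(1-q)^{p-j}.$$

We assume $L>0$ for this $w$. Constants may now depend on $Q$ and on the weights.

Two bounds hold uniformly in the state. First, $\|M_k\|+|R_k|\le Y_k$ for i.i.d. variables $Y_k$ with a finite exponential moment. Second, a union bound over the orderings shows that the law of $M_k$ is at most $p!$ times a fixed non-degenerate Gaussian law. So $M_k$ has a bounded conditional density, and $\mathbb E[\|\Pi M_k\|^2\mid Z_k]\ge v_0$ for some $v_0>0$.

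We study occupation measures as $\delta\to0$, following [5,10]. The main task is to exclude the unstable zeros of $u$, which need not be isolated. Let

$$\mathcal LU(z)=\frac{\mathbb E[U(Z_1)\mid Z_0=z]-U(z)}\delta,\qquad\Gamma(z)=-a(\lambda_1,z)-s(z)\ .$$

The bounded continuous function $\Gamma$ is the growth rate of $\Pi z$ under the flow. For $K\ge1$ put

$$X=\frac{\Pi z}{\sqrt{K\delta}},\qquad U_1=\log(1+\|X\|^2),\qquad U_2=\frac1{1+\|X\|^2}\ .$$

**Lemma 6.** *The following estimates hold uniformly in $z$, with constants independent of $K$ and $\delta$.*

*(i) If $J$ is smooth with $\|\nabla^jJ(z)\|=O((1+\|z\|)^{-j})$ for $j=1,2,3$, then $\mathcal LJ=\langle u,\nabla J\rangle+O(\delta)$.*

*(ii) $\mathcal LU_1=2\Gamma\cdot(1-U_2)+O(1/K)+O(\sqrt\delta)$.*

*(iii) Let $\chi:\mathbb R^d\to[0,1]$ be smooth with compact support in $\{\Gamma>0\}$. For all sufficiently large $K$,*

$$\mathcal L(\chi U_2)\le-\frac{v_0}K\,\chi U_2+|\langle u,\nabla\chi\rangle|+O(\sqrt\delta)\ .$$

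*Proof.* For $J$ as in (i), the map $r\mapsto J(e^{-r}x)$ has uniformly bounded first and second derivatives, and $\langle x,\nabla J(x)\rangle$ is Lipschitz. Hence $J(e^{-r}(x+y))-J(x)$ is $O(\|y\|+|r|)$, and it equals

$$\langle y-rx,\nabla J(x)\rangle+\tfrac12\nabla^2J(x)[y,y]+O(\|y\|^3+|r|\,\|y\|+r^2)\ .$$

Taking $x=z$, $y=\delta M_0$, and $r=\delta R_0$ proves (i).

Next take $x=X$ and $y=\sqrt{\delta/K}\,\Pi M_0$, with the same $r$. By Lemma 1, $y$ has mean $-\delta\,a(\lambda_1,z)X$. Therefore

$$\mathcal L[J(X)]=\Gamma\,\langle X,\nabla J(X)\rangle+\frac1{2K}\,\mathbb E\,\nabla^2J(X)[\Pi M_0,\Pi M_0]+O(\sqrt\delta)\ .$$

This proves (ii). It also gives

$$\mathcal LU_2\le-\frac{(2\Gamma-C/K)\|X\|^2+v_0/K}{(1+\|X\|^2)^2}+O(\sqrt\delta)\ .$$

On the support of $\chi$ and for large $K$, this is at most $-(v_0/K)U_2+O(\sqrt\delta)$. The increments of $\chi$ and $U_2$ are $O(\delta Y_0)$ and $O(\sqrt\delta\,Y_0)$. So $\mathcal L(\chi U_2)=\chi\mathcal LU_2+U_2\mathcal L\chi+O(\sqrt\delta)$, and (iii) follows. ∎

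**Theorem 4.** *Fix $Q$, and let $\beta_-$ and $\beta_+$ be the smallest and the largest value of $\beta$ on the rest values. For every $\varepsilon>0$ there is $\delta_0>0$ such that the following holds for $\delta<\delta_0$ and every initial state. Almost surely, all limit points of*

$$-\frac{\log\sigma_k}{\delta k}\qquad\text{and}\qquad-\frac{\log\|\mu_k\|}{\delta k}$$

*lie in $[\beta_--\varepsilon,\beta_++\varepsilon]$.*

*Proof.* The strong law for martingales gives

$$\frac{\log\sigma_k}{\delta k}=\frac1k\sum_{j<k}s(Z_j)+o(1)\quad\text{almost surely.}$$

It also gives $\liminf_k\frac1k\sum_{j<k}\mathcal LU(Z_j)\ge0$ whenever $U$ is bounded below and its increments have bounded second moments. We use countably many such test functions, some of which depend on $\delta$.

Suppose the claim about $\sigma_k$ fails along a sequence $\delta\to0$. For the $i$-th value of $\delta$, choose a failing run on which all these laws hold. Then choose a late time $k$ at which the empirical measure $\pi_\delta$ of $Z_0,\dots,Z_{k-1}$ has two properties. The number $-\int s\,d\pi_\delta$ has distance at least $\varepsilon/2$ from $[\beta_-,\beta_+]$, and

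$$\int\mathcal LU\,d\pi_\delta\ge-\delta \tag{6}$$

holds for the first $i$ test functions. Thus each test function satisfies (6) eventually.

*Step 1: tightness.* Take $U=\log(1+\|z\|^2/r^2)$ with $r\in\mathbb N$. By (2) and Lemma 6(i),

$$\mathcal LU\le\frac{2C_Q}{r^2}-\frac{L\|z\|^2}{r^2+\|z\|^2}+O(\delta)\ . \tag{7}$$

Hence $\limsup\pi_\delta(\|z\|\ge r)\le C/r^2$. Passing to a subsequence, we may assume that $\pi_\delta$ converges weakly to a probability measure $\pi$.

*Step 2: $\pi$ is carried by the zeros of $u$.* Let $J=\min(1,\|u\|)$, and let $\phi^t$ be the flow of $u$. For $t\in\mathbb N$ take the bounded test function $U(z)=\delta\sum_{j<\lfloor t/\delta\rfloor}\mathbb E[J(Z_j)\mid Z_0=z]$. Then

$$\mathcal LU(z)=\mathbb E[J(Z_{\lfloor t/\delta\rfloor})\mid Z_0=z]-J(z)\ .$$

On compact sets, the increments of the chain have mean $\delta u+O(\delta^2)$ and second moment $O(\delta^2)$. Since $u$ is locally Lipschitz, the inequalities of Doob and Gronwall give $Z_{\lfloor t/\delta\rfloor}\to\phi^t(z)$ in probability, locally uniformly in $z$. So (6) yields $\int J\,d\pi\le\int J\circ\phi^t\,d\pi$. By Theorem 1, the right side tends to zero as $t\to\infty$.

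At a zero of $u$ with $z_i\ne0$ we have $\Gamma(z)=a(\lambda_i,z)-a(\lambda_1,z)$. So $\Gamma\ge0$ at all zeros except possibly the origin. Moreover, a zero with $\Gamma\le0$ lies in the range of $\Pi$, and its norm is a rest value.

*Step 3: the negative part of $\Gamma$.* We claim that for $K\in\mathbb N$,

$$\limsup\int\Gamma_-\cdot(1-U_2)\,d\pi_\delta\le C/K\ . \tag{8}$$

If $\Gamma(0)\ge0$, this follows from Step 2. Otherwise choose $r>0$ such that $\Gamma\le\Gamma(0)/2$ for $\|z\|\le2r$. Take $U=\psi(\|z\|^2)$, where $\psi$ is smooth and non-decreasing, equals the identity on $[0,r^2]$, and is constant beyond $4r^2$. Since $\langle z,u\rangle\le\Gamma\|z\|^2$, we have

$$\mathcal LU\le\Gamma(0)\,\|z\|^2\,\mathbf 1\{\|z\|\le r\}+O(\delta)\ .$$

By (6), $\int_{\|z\|\le r}\|z\|^2d\pi_\delta\le C\delta$. As $1-U_2\le\|z\|^2/(K\delta)$, the ball $\|z\|\le r$ contributes at most $C/K$ to (8). The contribution of its complement tends to zero by Step 2.

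*Step 4: $\pi(\Gamma>0)=0$.* Let $U_0=\log(1+\|z\|^2)$. Lemma 6(i) and Step 2 give $\int\mathcal LU_0\,d\pi_\delta\to0$. For fixed $\delta$, the function $U_0-U_1$ is bounded below. Applying (6) to it, and using Lemma 6(ii) and (8), we obtain

$$\limsup\int\Gamma_+\cdot(1-U_2)\,d\pi_\delta\le C/K\ .$$

Let $\chi$ run through a sequence of cutoff functions exhausting $\{\Gamma>0\}$. For large $K$, Lemma 6(iii), (6), and Step 2 give $\int\chi U_2\,d\pi_\delta\to0$. Hence $\int\chi\Gamma\,d\pi\le C/K$ for all large $K$, which proves $\pi(\Gamma>0)=0$.

Steps 2 and 4 show that $-\int s\,d\pi\in[\beta_-,\beta_+]$. This contradicts the choice of $\pi_\delta$ and proves the claim about $\sigma_k$.

*Step 5: the mean.* It suffices to show $\log\|Z_k\|=o(k)$ almost surely. For small $\delta$, (7) gives $\mathcal LU_0\le0$ outside a ball. Decompose $U_0(Z_k)$ from the last visit to this ball, or from time zero if there is none. This bounds $U_0(Z_k)$ by a constant plus twice the running maximum of the absolute value of its martingale part, which is $o(k)$. In the other direction, the bounded density of $M_k$ and the Borel–Cantelli lemma give $\|Z_k+\delta M_k\|\ge k^{-2}$ eventually. Since $R_k=o(k)$, the proof is complete. ∎

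Thus the bounds on $\beta$ in Theorem 2 and its asymptotics in Theorem 3 describe the algorithm in the limit $\delta\to0$. Sampling noise keeps $Z_k$ from tending to zero exponentially, so the mean of the algorithm converges at the rate of the step size in both phases.

## 4 Discussion

The transition comes from a race between the flattest coordinate of the mean and the step size. For a centered distribution in high dimension, their contraction rates are proportional to $\lambda_1$ and to $\operatorname{Tr}Q/(\tau d)$. If the mean wins, the distribution stays centered and selection acts on curvature alone. If the step size wins, the mean is left behind until the fitness looks almost linear. The growth rate $L$ on linear functions then has to restore the balance, and it is only of order $1/d$.

One consequence is that slower step size adaptation can give faster convergence. For bounded condition number, raising $\tau$ from below $\kappa$ to above it gains a factor of order $\sqrt d$.

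The results have three limitations. First, in a fixed dimension we have not shown that the rest value is unique. All rest values yield the same value of $S$ up to constants, and the same rates asymptotically when no eigenvalue dominates. Second, the upper bound in Theorem 2 is proved only under (A). Third, the threshold $\delta_0$ in Theorem 4 depends on the problem and is not quantified. The rate $1/\sqrt d$ therefore refers to flow time and not to function evaluations. A natural next step is to find the largest learning rate at which the transition remains visible.
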